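\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Norm}[1]{\big\|\,#1\,\big\|}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[A short proof of stable phase retrieval]{A Short Proof of Stable Phase Retrieval\\ for Systems with Orthogonal Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Christ, Pineau, and Taylor on stable phase
retrieval in $L^4$ and $L^2$. The Lipschitz bound in $L^2$ is reached directly, with no
reduction to orthogonal pairs and no passage through H\"older stability.
\end{abstract}

\maketitle

Consider a closed subspace $V$ of a real or complex space $L^2(\mu)$. The modulus of a
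function $f\in V$ can at best determine $f$ up to a scalar $z$ with $|z|=1$. It does so
stably if, for some finite $C$,
\begin{equation}\label{SPR}
\min_{|z|=1}\norm{f-zg}_2\le C\Norm{|f|-|g|}_2\qquad\text{for all } f,g\in V.
\end{equation}
In infinite dimensions this fails whenever $V$ is the space of coefficient sequences of a
frame, by work of Cahill, Casazza, and Daubechies \cite{CCD}. Real infinite-dimensional
subspaces satisfying \eqref{SPR} were discovered by Calderbank, Daubechies, Freeman, and
Freeman \cite{CDFF}. Christ, Pineau, and Taylor \cite{CPT} then gave a sufficient condition,
based on orthogonality of products of basis functions, that yields complex subspaces as well.
Their theorem has an $L^4$ part and an $L^2$ part, restated below as
Proposition~\ref{prop} and Corollary~\ref{cor}.

The proof in \cite{CPT} has three stages. The $L^4$ estimate comes from a lemma on
$|f|^2-|g|^2$, followed by an analysis of the components of $f$ parallel and perpendicular to
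$g$. Interpolation then gives a H\"older estimate in $L^2$. Finally, a theorem of Freeman,
Oikhberg, Pineau, and Taylor \cite[Corollary~3.12]{FOPT} turns H\"older stability on a
subspace into Lipschitz stability. That theorem rests on the orthogonal reduction of
\cite{AAFG,FOPT}, in which $f$ and $g$ are moved within their span until they are orthogonal,
and $\big||f|-|g|\big|$ is shown not to increase at any point. Freeman and Taylor \cite{FT}
describe this last stage as critical to \cite{CPT}, and show that H\"older stability need not
imply Lipschitz stability on nonlinear sets. The same reduction is the starting point of the
recent work of Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT}, which characterizes
\eqref{SPR} for spans of independent centered real random variables.

In this note the third stage disappears, and the first becomes a single chain of
inequalities. The main observation concerns the high norm of $|f|-|g|$ that arises in the
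interpolation. If it is estimated by $\big||f|-|g|\big|\le|f-zg|$, instead of by
$\big||f|-|g|\big|\le|f|+|g|$, then the distance to be bounded appears on both sides, and
cancelling it leaves a Lipschitz estimate. The whole proof uses only the Pythagorean theorem
and the H\"older and triangle inequalities. Since the pair $f,g$ is never deformed, it also
gives Lipschitz stability for the nonlinear set of \cite[Example~6]{CPT}, for which only a
H\"older bound in $L^2$ was obtained there.

The other ingredients are known. The expansion of $|f|^2$, the factorization of
$|f|^2-|g|^2$, and the idea of interpolating are taken from \cite{CPT}. Replacing a vector $a$
by the matrix $(a_j\overline{a_k})$ is the usual lifting of phase retrieval \cite{CSV}, and the
comparison of distances in the first two lines of \eqref{chain} can be found in Duchi and Ruan
\cite[proof of Lemma~A.4]{DR}. Interpolating and then cancelling is the classical way to lower
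the exponent in Khintchine's inequality, or for $\Lambda(p)$ sets \cite{Rudin}. The transfer of
stable phase retrieval between exponents is studied, for subspaces, in \cite[\S5]{FOPT}. No
result from these papers is assumed below.

\begin{definition}
A set $V\subset L^p(\mu)$ satisfies $L^p$-stable phase retrieval, or $L^p$-SPR, with constant
$C$ if
\[
\min_{|z|=1}\norm{f-zg}_p\le C\Norm{|f|-|g|}_p\qquad\text{for all } f,g\in V.
\]
When the scalars are real, $z$ ranges over $\{\pm1\}$ and we speak of real $L^p$-SPR.
\end{definition}

From now on $\mu$ has total mass one, $\{r_j:j\in\mathbb N\}$ is orthonormal in
$L^2(\mu,\mathbb C)$, and $V$ is its closed linear span. Write $\one$ for the constant function
$1$, and put
\[
s_{jj}=|r_j|^2-\one,\qquad s_{jk}=r_j\overline{r_k}\quad(j\ne k).
\]
The hypotheses of \cite{CPT} are that, for some $A<\infty$ and $\delta>0$,
\begin{align}
&\text{the functions $\one$ and $s_{jk}$, $(j,k)\in\mathbb N^2$, are pairwise orthogonal,}
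\label{H1}\\
&\norm{r_j}_4\le A\quad\text{for all $j$,}\label{H2}\\
&\norm{r_j}_4^4\ge1+\delta\quad\text{and}\quad\norm{r_j\overline{r_k}}_2^2\ge\delta
\quad\text{for all $j$ and all $k\ne j$.}\label{H3}
\end{align}

Because $\norm{s_{jj}}_2^2=\norm{r_j}_4^4-1$, the last two hypotheses give
$\delta\le\norm{s_{jk}}_2^2\le A^4$ for all $j,k$. By the Pythagorean theorem, every square
summable matrix $(m_{jk})$ therefore satisfies
\begin{equation}\label{pyth}
\delta\sum_{j,k}|m_{jk}|^2\le\Big\|\sum_{j,k}m_{jk}s_{jk}\Big\|_2^2
\le A^4\sum_{j,k}|m_{jk}|^2 .
\end{equation}
For $f=\sum_j a_jr_j\in V$ we have
\begin{equation}\label{expansion}
|f|^2=\norm{f}_2^2\,\one+\sum_{j,k}a_j\overline{a_k}\,s_{jk}.
\end{equation}
This is clear for finite sums. It follows in general because, along the partial sums of $f$,
the left side converges in $L^1$ and the right side converges in $L^2$ by \eqref{pyth}. The two
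terms on the right are orthogonal, so taking $L^2$ norms gives
\begin{equation}\label{L4}
\norm{f}_4\le K\norm{f}_2\quad\text{for all } f\in V,\qquad\text{where } K=(1+A^4)^{1/4}.
\end{equation}

Here are Proposition~1 and Corollary~2 of \cite{CPT}, with explicit constants.

\begin{proposition}\label{prop}
Assume \eqref{H1}, \eqref{H2}, \eqref{H3}, and set $C_0=2K\delta^{-1/2}$. Then
\begin{equation}\label{key}
\min_{|z|=1}\norm{f-zg}_2\le C_0\Norm{|f|-|g|}_4\qquad\text{for all } f,g\in V,
\end{equation}
and $V$ satisfies $L^4$-SPR with constant $KC_0$.
\end{proposition}

\begin{corollary}\label{cor}
Assume in addition that, for some $q>4$ and $B<\infty$,
\begin{equation}\label{Lq}
\norm{f}_q\le B\norm{f}_2\qquad\text{for all } f\in V.
\end{equation}
Then $V$ satisfies $L^2$-SPR with constant $(C_0B^{1-\theta})^{1/\theta}$, where
$\theta\in(0,1)$ solves $\frac14=\frac\theta2+\frac{1-\theta}q$.
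\end{corollary}

The subspaces of \cite{CPT} spanned by independent random variables, by lacunary dilates of a
trigonometric polynomial, and by functions built from Rudin's sets are obtained there by
checking these hypotheses or their real counterparts. We take the corollary first, since the
main simplification is in its proof.

\begin{proof}[Proof of Corollary~\ref{cor}]
Given $f,g\in V$, let $u=|f|-|g|$ and choose the unimodular $z$ that minimizes
$\rho=\norm{f-zg}_2$. Since $|u|\le|f-zg|$ pointwise, \eqref{Lq} gives $\norm{u}_q\le B\rho$.
By \eqref{key} and H\"older's inequality,
\[
\rho\le C_0\norm{u}_4\le C_0\norm{u}_2^{\theta}\norm{u}_q^{1-\theta}
\le C_0\norm{u}_2^{\theta}(B\rho)^{1-\theta}.
\]
If $\rho=0$ there is nothing to prove. Otherwise divide by $\rho^{1-\theta}$ and raise both
sides to the power $1/\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $f=\sum a_jr_j$ and $g=\sum b_jr_j$, not both zero. After multiplying both by a positive
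number, and $g$ by a unimodular one, we may suppose that $\norm{f}_2^2+\norm{g}_2^2=2$ and
$t=\langle f,g\rangle\ge0$. By Cauchy--Schwarz, $t\le1$ and
$\norm{f}_2+\norm{g}_2\le2\le\norm{f}_2^4+\norm{g}_2^4$. Hence
\begin{equation}\label{chain}
\begin{aligned}
\norm{f-g}_2^2=2-2t&\le\norm{f}_2^4+\norm{g}_2^4-2t^2
&&\text{since $t^2\le t$}\\
&=\sum\nolimits_{j,k}\big|a_j\overline{a_k}-b_j\overline{b_k}\big|^2
&&\text{on expanding the square}\\
&\le\delta^{-1}\Norm{|f|^2-|g|^2}_2^2
&&\text{by \eqref{pyth}, \eqref{expansion}, and $s_{jk}\perp\one$}\\
&\le\delta^{-1}\Norm{|f|+|g|}_4^2\,\Norm{|f|-|g|}_4^2
&&\text{by Cauchy--Schwarz.}
\end{aligned}
\end{equation}
By \eqref{L4}, $\Norm{|f|+|g|}_4\le2K$, which proves \eqref{key}. Applying \eqref{L4} to $f-g$
then gives $L^4$-SPR.
\end{proof}

This completes the proof of the theorem. Its real form, \cite[Proposition~4]{CPT}, needs no
further idea.

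\begin{proposition}\label{real}
Suppose that the $r_j$ are real-valued and that $V$ is their closed span over $\mathbb R$.
Assume \eqref{H2} and \eqref{H3}, and assume \eqref{H1} only for the indices $j\le k$. Then $V$
satisfies real $L^4$-SPR. If \eqref{Lq} holds for some $q>4$, then $V$ also satisfies real
$L^2$-SPR.
\end{proposition}

\begin{proof}
All the matrices to which \eqref{pyth} was applied are now real and symmetric. For such a
matrix, grouping the equal terms $(j,k)$ and $(k,j)$ gives
\[
\Big\|\sum_{j,k}m_{jk}s_{jk}\Big\|_2^2
=\sum_j m_{jj}^2\norm{s_{jj}}_2^2+2\sum_{j\ne k}m_{jk}^2\norm{s_{jk}}_2^2 .
\]
Thus \eqref{pyth} holds with $2A^4$ in place of $A^4$, and both proofs apply with
$K=(1+2A^4)^{1/4}$ and $z=\pm1$.
\end{proof}

We turn last to the nonlinear set of \cite[Example~6]{CPT}. Under the assumptions below, it is
shown there to be H\"older stable in $L^2$ with exponent $(q-4)/(2q-4)$. The exponent can be
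taken to be $1$.

\begin{example}\label{nonlinear}
Let $\Lambda\subset\mathbb Z$ be a set whose differences $j-k$, for $j\ne k$ in $\Lambda$, are
all distinct. Let $V\subset L^2([0,1],\mathbb C)$ be the closed span of the functions
$r_j(x)=e^{2\pi ijx}$, $j\in\Lambda$. For a nonnegative sequence $c\in\ell^2(\Lambda)$, put
\[
E_c=\{f\in V:|\widehat f(j)|=c_j\text{ for all } j\in\Lambda\}.
\]
If $V$ satisfies \eqref{Lq} for some $q>4$, then $E_c$ satisfies $L^2$-SPR with a constant that
depends only on $q$ and $B$.
\end{example}

\begin{proof}
Here $s_{jj}=0$, while $\one$ and the $s_{jk}$ with $j\ne k$ are orthonormal. So the upper bound
in \eqref{pyth} holds with $A=1$, and \eqref{expansion} and \eqref{L4} follow. The lower bound
holds with $\delta=1$ for matrices with zero diagonal. For $f,g\in E_c$ the matrix in
\eqref{chain} has zero diagonal, because $|a_j|=|b_j|$ and the normalization preserves this
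equality. Thus \eqref{key} holds for such pairs. The proof of Corollary~\ref{cor} needs only
\eqref{key} for the given pair and \eqref{Lq} for $f-zg\in V$, so it applies unchanged.
\end{proof}

\medskip\noindent{\bf Remark.}\
In Corollary~\ref{cor}, hypothesis \eqref{Lq} can be weakened to uniform integrability of
$\{|f|^4:f\in V,\ \norm{f}_2\le1\}$, by using a standard truncation in place of interpolation.
Normalize $f,g$ as for \eqref{chain}, and let $u=|f|-|g|$ and $v=|f|+|g|$. For every $R>0$ we
have $|uv|\le R|u|+|f-g|\,(v-R)_+$. The first three lines of \eqref{chain}, followed by
Cauchy--Schwarz and \eqref{L4}, give
\[
\delta^{1/2}\norm{f-g}_2\le\norm{uv}_2\le R\norm{u}_2+K\norm{f-g}_2\,\norm{(v-R)_+}_4 .
\]
Since $v^4\le8(|f|^4+|g|^4)$, uniform integrability provides an $R$, independent of $f$ and $g$,
for which $K\norm{(v-R)_+}_4\le\frac12\delta^{1/2}$. Then
$\norm{f-g}_2\le2R\delta^{-1/2}\norm{u}_2$.

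The same argument removes \eqref{Lq} from Example~\ref{nonlinear} altogether, if the constant
may depend on $\Lambda$ and $c$. Indeed, we may suppose that $\norm{c}_{\ell^2}=1$, so that the
normalization keeps $f$ and $g$ in $E_c$. This set is compact in $L^2$, hence in $L^4$ by
\eqref{L4}, and so $\{|f|^4:f\in E_c\}$ is uniformly integrable.

\end{document}
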